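# A Fourth-Power Lower Bound on the Scenarios Needed by the Combined SAA Algorithm for Chance-Constrained Unit Commitment

Claude

*Autonomous unpublished manuscript*

***Abstract*—The combined sample average approximation (SAA) algorithm of Wang, Guan, and Wang solves many sampled unit commitment problems at the nominal risk level and keeps the schedules that pass a feasibility test. We determine how many scenarios it needs before one schedule satisfies the joint wind utilization constraint. We consider single-bus systems with linear fuel cost, non-binding ramp limits, and independent normal wind outputs, as the number of periods $T$ grows. For $N\gg T$ scenarios, we show that an SAA solution is feasible with probability $\Phi(-\kappa(T_e^4/N)^{1/6})^{1+o(1)}$, where $\kappa$ and the effective horizon $T_e\asymp T$ are explicit. However the scenarios are divided among replications, order $T^4$ are needed in total, and we find the sharp constant. Latin hypercube sampling changes only this constant. For $T\ll N\ll T^4$, we also find the smallest tightening of the sampled risk level that restores feasibility, and its cost.**

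***Index Terms*—Unit Commitment, Joint Chance Constraint, Sample Average Approximation, Latin Hypercube Sampling, Lower Bound.**

## NOMENCLATURE

**A. Parameters**

| Symbol | Meaning |
|---|---|
| $T$, $N$ | Numbers of periods and of scenarios per SAA problem. |
| $\epsilon$, $p$, $a$ | Risk level, $p=1-\epsilon$, and $a=-\ln p$. |
| $\beta$, $D$ | Required utilization fraction and demand. |
| $b_t$, $\gamma_t$ | Unit fuel cost and unit shortage penalty. |
| $w_t$, $F_t$ | Wind power output and its distribution function. |
| $k$ | Number of scenarios that a schedule must cover. |

**B. Decision Variables and Functions**

| Symbol | Meaning |
|---|---|
| $Q_t$ | Wind power committed in period $t$. |
| $f$, $\hat f$, $r$ | True cost, sampled cost, and true reliability. |
| $\Phi$, $\phi$ | Standard normal distribution function and density. |

## I. INTRODUCTION

Wang, Guan, and Wang [1] formulated unit commitment with uncertain wind power as a chance-constrained two-stage stochastic program. Their Policy 3 asks that, with probability $1-\epsilon$, the committed wind power be at least a fraction $\beta$ of the available output in all periods simultaneously. Their algorithm solves $\hat SM$ sampled problems, each with $N$ scenarios and the same risk level $\epsilon$, and then tests the solutions on fresh scenarios. The test can only select among these candidates. The algorithm therefore succeeds only if some candidate is truly feasible.

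Existing theory does not determine how often this happens. The convergence results in [1] and [2] hold in fixed dimension and allow the solutions to approach the optimum from the infeasible side. Luedtke and Ahmed [3] and Campi and Garatti [4] guarantee feasibility when the sampled risk level is strictly below $\epsilon$. Calafiore [5] recently derived further risk bounds that cover discarded constraints. For a particular non-optimal discarding rule, Romao et al. [6] obtained a tight bound in which dimension $d$ costs about $d$ additional scenarios. That offset is smaller than the sampling noise once $N\gg d^2$. Dumouchelle et al. [7] observed experimentally that SAA solutions are often infeasible even with large samples. We know of no earlier result that gives the feasibility probability of the optimal SAA solution, at the nominal risk level, in growing dimension.

In this paper, we obtain this probability for single-bus instances of the model in [1] with independent normal wind outputs. The threshold is $N\asymp T^4$. Each period has order $m=N/T$ scenarios above its commitment threshold. By moving this threshold to a favorable position in the sample, the optimizer gains order $m^{1/3}$ scenarios. The gains of the $T$ periods add up, and $Tm^{1/3}$ exceeds the sampling noise $\sqrt N$ until $N$ reaches order $T^4$.

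The one-dimensional effect is classical. Cube-root fluctuations go back to Chernoff [8] and were developed by Kim and Pollard [9]. Daniels and Skyrme [10] studied the associated correction to a maximum, and its constant was computed precisely in [11]. A factor $1/3$ in our results reflects a known identity for Brownian motion with parabolic drift [12]. Our contribution is to decouple a growing number of periods that share one chance constraint, with error probabilities small enough to control replication. We do this for both Monte Carlo (MC) sampling and the Latin hypercube sampling (LHS) used in [1].

Section II specifies the instances. Section III gives the lower bound, and Section IV treats tightened risk levels. Section V evaluates the constants, and Section VI concludes. The longer proofs are in the appendices.

## II. MATHEMATICAL FORMULATION

### A. Problem Formulation

We take the model of [1] with one bus, one wind farm, and one thermal unit. The unit has output range $[0,D]$, ramp limits $D$, and linear fuel cost. The reserve requirement and all other unit costs are zero. The reserve constraint keeps the unit on, so Policy 3 gives the true problem

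$$\theta^*=\min_{Q\in[0,D]^T} f(Q)=\sum_{t=1}^T f_t(Q_t)\quad s.t.\quad r(Q)\ge p, \tag{1}$$

where
$$f_t(Q_t)=b_t(D-Q_t)+\gamma_tE(Q_t-w_t)^+,\qquad r(Q)=Pr\{\beta w_t\le Q_t\ \forall t\}.$$

*Assumption 1:* The numbers $\epsilon,\beta\in(0,1)$ and a compact interval $\mathcal I\subset(0,\infty)$ are fixed. The outputs $w_t\sim N(\mu_t,\sigma_t^2)$ are independent. The numbers $\mu_t,\sigma_t,b_t,\gamma_t-b_t$ lie in $\mathcal I$, and $D\ge\max_t(\mu_t+2\sigma_t\sqrt{\ln T})$.

This assumption holds throughout, and all estimates are uniform over such instances. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $\epsilon,\beta,\mathcal I$ and on auxiliary parameters declared fixed. The effective horizon is

$$T_e=\Big(\sum_t\omega_t^{1/3}\Big)^{3/2},\qquad \omega_t=\frac{\sigma_t(\gamma_t-b_t)}{\sum_{t'}\sigma_{t'}(\gamma_{t'}-b_{t'})}.$$

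We have $cT\le T_e\le T$, and $T_e=T$ for identical periods.

### B. Scenario Generation

Write $U_t^j=1-F_t(w_t^j)$ for scenario $j$. Under MC, these variables are independent and uniform on $(0,1)$. Under LHS, $U_t^j=(\pi_t(j)-V_t^j)/N$, where the permutations $\pi_t$ and the variables $V_t^j\in(0,1)$ are independent and uniform.

Let $\hat f$ be $f$ with expectations replaced by sample averages. The SAA problem is

$$\min_{Q\in[0,D]^T}\hat f(Q)\quad s.t.\quad \#\{j:\beta w_t^j\le Q_t\ \forall t\}\ge k. \tag{2}$$

The algorithm of [1] uses $k=\lceil pN\rceil$. For this $k$, let $P_N$ be the probability that (2) has an optimal solution and that the one returned is feasible for (1). Ties may be broken by any rule.

## III. SAMPLE AVERAGE APPROXIMATION

### A. Reliability and Cost of the SAA Solution

Let $Z$ be a two-sided standard Brownian motion, and let $\chi=E\max_u\{Z(u)-u^2/2\}=0.99619\ldots$ [11]. The sampling scheme enters through

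$$(\nu,s^2)=\begin{cases}(1,\ p\epsilon)&\text{for MC},\\ (\epsilon,\ p(\epsilon-pa))&\text{for LHS}.\end{cases}$$

Note that $\epsilon>pa$. Define

$$B=\chi\,(pa\nu^2NT_e^2)^{1/3},\qquad \kappa=\frac{4\chi(pa\nu^2)^{1/3}}{3s}.$$

Let $\Lambda$ be the multiplier of (1) per covered scenario. It is constructed in Lemma 1 and satisfies $\Lambda\sim\beta\sum_t\sigma_t(\gamma_t-b_t)/(paN\sqrt{2\ln T})$.

*Proposition 1:* There is a random variable $X$, distributed as a centered sum of independent Bernoulli variables, with $\operatorname{Var}X\sim s^2N$ as $T,N/T\to\infty$ and the following property. Fix $\eta>0$, and let $T$ and $N/T$ be sufficiently large. With probability at least $1-e^{-cT}$, for every integer $k$ with $|k-pN|\le\sqrt{NT}$, problem (2) has an optimal solution, and every optimal solution $\hat Q$ satisfies

$$\big|Nr(\hat Q)-(k-X-\tfrac43B)\big|\le\eta B, \tag{3}$$

$$\big|(f(\hat Q)-\theta^*)/\Lambda-(k-pN-X-B)\big|\le\eta B. \tag{4}$$

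*Proof:* See Appendix A. ∎

### B. Probability of a Feasible Solution

*Proposition 2:* Under either sampling scheme, the following hold.

(i) If $T\to\infty$ and $N/T\to\infty$, then
$$\ln P_N\sim\ln\Phi\big(-\kappa(T_e^4/N)^{1/6}\big).$$

(ii) Fix $C_0$. For large $T$ and all $1\le N\le C_0T$, we have $P_N\le e^{-cT}$.

*Proof:* See Appendix B. ∎

In particular, as $T\to\infty$, $P_N\to0$ if $N/T^4\to0$, and $P_N\to1/2$ if $N/T^4\to\infty$.

### C. Lower Bound for the Combined SAA Algorithm

With independent replications, $N/P_N$ is the expected total number of scenarios used up to the first feasible candidate. Let $\Gamma=\max_{x>0}x^6\Phi(-x)\approx1.588$.

*Proposition 3:* Under either sampling scheme, as $T\to\infty$,

$$\inf_{N\ge1}\frac{N}{P_N}=\Big(\frac{\kappa^6}{\Gamma}+o(1)\Big)T_e^4. \tag{5}$$

Hence, for all $\hat S$, $M$, $N$ and any validation sample size, the combined SAA algorithm returns a feasible schedule with probability at most $(\Gamma+o(1))\hat SMN/(\kappa^6T_e^4)$.

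*Proof:* Put $x=\kappa(T_e^4/N)^{1/6}$, so that $N/(P_NT_e^4)=\kappa^6/(x^6P_N)$. Any sequence of instances and sample sizes has a subsequence along which either $N/T$ is bounded, or $N/T\to\infty$ and $x\to x_0\in[0,\infty]$.

In the first case, $x^6P_N\to0$ by Proposition 2(ii). In the second case, Proposition 2(i) gives $x^6P_N\to x_0^6\Phi(-x_0)$, read as zero when $x_0=\infty$. This limit is at most $\Gamma$, and a suitable $N\asymp T^4$ attains $\Gamma$. This proves (5). The last claim is a union bound over the $\hat SM$ candidates. ∎

## IV. METHODS TO RESTORE FEASIBILITY

The usual remedy is to increase $k$ [3], [4]. Proposition 1 determines both the increase needed and its cost.

*Corollary 1:* Fix $\delta>0$. Let $T,N/T\to\infty$ with $N/T^4\to0$, and consider $|k-pN|\le\sqrt{NT}$.

(i) If $k\ge pN+(4/3+\delta)B$, the optimal solutions of (2) are all feasible for (1) with probability tending to one. If $k\le pN+(4/3-\delta)B$, they are all infeasible with probability tending to one.

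(ii) With probability at least $1-e^{-cT}$, for all such $k$, every optimal solution of (2) that is feasible for (1) costs at least $\theta^*+(1/3-\delta)\Lambda B$.

(iii) For $k=\lceil pN+(4/3+\delta)B\rceil$, we have $(f(\hat Q)-\theta^*)/(\Lambda B)\to1/3+\delta$ in probability.

*Proof:* Since $\sqrt N=o(B)$, we have $X/B\to0$ in probability. Thus (3) gives (i), and (4) gives (iii). If $r(\hat Q)\ge p$, then (3) gives $k-pN-X\ge(4/3-\eta)B$. Substituting this into (4) with $\eta=\delta/2$ gives (ii). ∎

By (ii), tuning $k$ in this range and taking the best of $e^{o(T)}$ replications cannot improve the constant $1/3$.

## V. COMPUTATIONAL RESULT

Table I evaluates the constants in (5). The entries come from the formulas, not from simulation.

TABLE I: CONSTANTS IN THE LOWER BOUND

| $\epsilon$ | $\kappa$ (MC) | $\kappa$ (LHS) | $\kappa^6/\Gamma$ (MC) | $\kappa^6/\Gamma$ (LHS) |
|---|---|---|---|---|
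| 5% | 2.23 | 1.89 | 76.6 | 29.1 |
| 10% | 2.02 | 1.91 | 42.7 | 30.8 |
| 20% | 1.87 | 1.95 | 26.9 | 34.7 |

For $\epsilon=10\%$ and $T_e=24$, the leading term of (5) is about $10^7$ scenarios. This figure only indicates scale, since we prove no error bound at $T=24$. The test systems of [1] do not satisfy Assumption 1, so our results do not contradict the experiments reported there.

## VI. CONCLUSION

For single-bus instances with independent normal wind, the combined SAA algorithm needs order $T^4$ scenarios to produce a schedule that is feasible under Policy 3. Replication and LHS do not lower this exponent. The bound concerns exact solution of (2) at the nominal risk level. It does not apply to all algorithms, as Corollary 1 shows. The exponents for correlated wind and for binding ramp limits are not determined here.

## APPENDIX A: PROOF OF PROPOSITION 1

Put $m=N/T$ and $L=\ln m$, so that $B\asymp Tm^{1/3}$. We use the coordinates
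$$\ell_t=N\big(1-F_t(Q_t/\beta)\big).$$
Scenario $j$ is covered exactly when $NU_t^j\ge\ell_t$ for all $t$. Let $K(\ell)$ be the number of covered scenarios, and let
$$R(\ell)=EK(\ell)=N\prod_t(1-\ell_t/N)=Nr(Q).$$

Finally, set $h(v)=\min\{v^2/m,|v|\}$ and $H(v)=\sum_th(v_t)$. By the Cauchy–Schwarz inequality, $\|v\|_1\le\sqrt{NH(v)}+H(v)$. Hence

$$\|v\|_1^2\le CNH(v)\quad\text{whenever }\|v\|_1\le CN. \tag{6}$$

### A. The Cost Function

*Lemma 1:* For large $T$ and every $N$, problem (1) has an optimal solution $Q^*$ with $r(Q^*)=p$ and $\ell_t^*\sim a\omega_tN\asymp m$. There is $\Lambda>0$ such that
$$d_t=\frac{f_t(Q_t)-f_t(Q_t^*)}{\Lambda}-pN\ln\frac{F_t(Q_t/\beta)}{F_t(Q_t^*/\beta)},$$
regarded as a function of $\ell_t$, has the following properties.

(a) It has its minimum $0$ at $\ell_t^*$ and is monotone on either side.

(b) On $[\ell_t^*/2,2\ell_t^*]$, we have $Q_t\in[0,D]$ and $d_t''\sim p\ell_t^*/\ell_t^2$. The derivative of $f_t/\Lambda$ with respect to $\ell_t$ lies in $[-C,-c]$ there.

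(c) For $Q_t\in[0,D]$, we have $d_t\ge c\,h(\ell_t-\ell_t^*)$ and $|Q_t-Q_t^*|/\Lambda\le C(\sqrt{md_t}+d_t)$.

*Proof:* Write $Q_t=\beta(\mu_t+\sigma_tz)$, and note that $f_t'=\gamma_tF_t-b_t$. For $y>0$, the equation
$$\beta\sigma_tf_t'(Q_t)\Phi(z)/\phi(z)=y$$
has a unique solution $z_t$, continuous in $y$, because its left side increases strictly to infinity wherever it is positive. As $y\to\infty$, we have $z_t\sim\sqrt{2\ln y}$, and Mills' ratio gives
$$1-\Phi(z_t)\sim\frac{\beta\sigma_t(\gamma_t-b_t)}{y\sqrt{2\ln y}}.$$

The product $\prod_t\Phi(z_t)$ tends to one as $y\to\infty$. For bounded $y$, it tends to zero as $T\to\infty$. We can therefore choose $y$, tending to infinity with $T$, so that the product equals $p$. This defines $Q^*$, and we set $\Lambda=y/(pN)$.

Since $\sum_t(1-\Phi(z_t))\to a$, the formulas for $\ell_t^*$ and $\Lambda$ follow, and $z_t\sim\sqrt{2\ln T}$. In particular, $Q_t\in[0,D]$ on the interval in (b). As a function of $Q_t$, $d_t$ is convex and is stationary at $Q_t^*$. This proves (a) and the optimality of $Q^*$.

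Put $\psi=f_t'(Q_t)\phi(z_t)/(f_t'(Q_t^*)\phi(z))$. Differentiation with respect to $\ell_t$ gives
$$\frac1\Lambda\frac{df_t}{d\ell_t}=-\frac{p\psi}{\Phi(z_t)},\qquad d_t'=\frac{p}{\Phi(z)}-\frac{p\psi}{\Phi(z_t)}.$$
On the interval in (b),
$$\frac{d\ln\psi}{d\ln\ell_t}=-\Big(z+\frac{\beta\sigma_tf_t''}{f_t'}\Big)\frac{1-\Phi(z)}{\phi(z)}\to-1 .$$
Thus $\psi\sim\ell_t^*/\ell_t$. The derivative of $p/\Phi(z)$ is $O(1/N)$, so (b) follows.

Part (b) gives (c) on this interval, where $|dQ_t/d\ell_t|\asymp\Lambda$. Outside the interval, convexity in $Q_t$ gives $d_t\ge c|Q_t-Q_t^*|/\Lambda$. For $\ell_t<\ell_t^*/2$, monotonicity gives $d_t\ge cm$. For $\ell_t>2\ell_t^*$ and $Q_t\ge0$, we have $z\ge-\mu_t/\sigma_t$, so $\phi(z)$ is at least its value at $2\ell_t^*$. Hence $\psi\le1/2+o(1)$ and $d_t'\ge p/4$. This completes (c). ∎

Write $d(\ell)=\sum_td_t(\ell_t)$ and $G(\ell)=(\hat f(Q)-\hat f(Q^*))/\Lambda$. By definition,

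$$\frac{f(Q)-\theta^*}{\Lambda}=pN\ln\frac{R(\ell)}{pN}+d(\ell). \tag{7}$$

Let $\Delta$ be the largest uniform distance, over $t$, between $F_t$ and its empirical distribution function. Each term of $\hat f-f$ is $C\Delta$-Lipschitz. By Lemma 1(c), on $[0,D]^T$,

$$\Big|G(\ell)-\frac{f(Q)-\theta^*}{\Lambda}\Big|\le C\Delta\big(\sqrt{Nd(\ell)}+d(\ell)\big). \tag{8}$$

Under MC, $Pr\{\Delta>x\}\le2Te^{-2Nx^2}$ [13]. Under LHS, $\Delta\le1/N$.

### B. Decoupling the Periods

For the rest of this appendix, $T$ and $m$ are large. Put $n_t=\lfloor\ell_t^*\rfloor$ and $X=K(n)-R(n)$. Scenario $j$ *exceeds* in period $t$ if $NU_t^j<n_t$. Let $\mathcal F$ be generated by all these events. Let $K_t$ count the scenarios that exceed in period $t$ only, and put
$$\rho_t^+=K(n)/(N-n_t),\qquad \rho_t^-=K_t/n_t.$$
Both have mean $p_t=R(n)/(N-n_t)=p+o(1)$.

For integers $v\in[-n_t,N-n_t]$, define
$$W_t(v)=K(n+ve_t)-K(n)+\rho_t^\pm v,$$
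where $e_t$ is the $t$th unit vector and the sign is that of $v$.

Given $\mathcal F$, the $2T$ halves of these processes are independent. Each half has the following description. There are $\bar n$ cells, with $\bar n=N-n_t$ or $\bar n=n_t$, and $\rho\bar n$ marked scenarios, with $\rho=\rho_t^+$ or $\rho=\rho_t^-$ respectively. Under MC, the marked scenarios choose cells independently and uniformly. Under LHS, they occupy a uniformly random set of distinct cells. Up to sign, the half process is the centered number of marked scenarios in the first $|v|$ cells.

Call $t$ *regular* if $|\rho_t^--p_t|\le m^{-1/8}$. For irregular $t$, we reset $W_t(v)=0$ for $v<0$. Finally, put
$$S(\ell)=K(\ell)-R(\ell)-X,\qquad \Omega=\{\ell\in[0,N]^T:\|\ell\|_1\le3aN\}.$$

*Lemma 2:* With probability at least $1-e^{-T}$, the following hold.

(a) For all $\ell,\ell'\in\Omega$,
$$|S(\ell)-S(\ell')|\le C\big(\sqrt{TL\|\ell-\ell'\|_1}+TL\big).$$
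In particular, taking $\ell'=0$ gives $|K-R|\le CT\sqrt{mL}$ on $\Omega$.

(b) We have $|\rho_t^+-p_t|\le C\sqrt{L/m}$ for all $t$, and at most $CTLm^{-3/4}$ periods are irregular.

(c) For all integer points $n+v\in\Omega$,
$$\Big|S(n+v)-\sum_tW_t(v_t)\Big|\le C\big(\sqrt{TLH(v)}+TLm^{1/4}\big).$$

*Proof:* Let $\mathcal G$ be the set of integer points of $[0,N]^T$ with sum at most $4aN$. It has at most $e^{CTL}$ elements. We use a family of at most $e^{CTL}$ functions $g$ of one scenario. Each depends only on the positions of the $NU_t$ relative to the coordinates of two points $\ell,\ell'\in\mathcal G$. We claim that, with the stated probability, all of them satisfy

$$\Big|\sum_jg(U^j)-NEg\Big|\le C\big(\sqrt{TLV_g}+TL\big),\qquad V_g=NE[g^2e^{|g|}]. \tag{9}$$

Under MC, the centered sum has moment generating function at most $e^{\theta^2V_g/2}$ for $|\theta|\le1$. For any fixed $C_1$, a large constant in (9) therefore makes each failure probability at most $e^{-C_1TL}$.

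For LHS, the two thresholds cut period $t$ into at most three intervals. The LHS interval labels have the law of the MC labels conditioned on all interval counts being equal to their means, which are integers. A binomial variable with integer mean $i$ has mode $i$ and is at most $2i$ with probability at least $1/2$. It therefore equals $i$ with probability at least $1/(4i+2)$. Applying this twice in each period, the conditioning event has probability at least
$$\prod_t(4\ell_t+4\ell_t'+2)^{-2}\ge e^{-CTL},$$
by the arithmetic–geometric mean inequality. A union bound now proves (9) for both schemes.

Let $I_\ell$ be the indicator that $\ell$ covers a scenario. Taking $g=I_\ell-I_{\ell'}$, for which $V_g\le e\|\ell-\ell'\|_1$, proves (a) on $\mathcal G$. For real $\ell$, use $K(\lceil\ell\rceil)\le K(\ell)\le K(\lfloor\ell\rfloor)$. Since $R$ is 1-Lipschitz in $\|\cdot\|_1$, the two outer terms differ by $O(TL)$. This proves (a). The first part of (b) follows from $\rho_t^+-p_t=X/(N-n_t)$.

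Next let $v_t^-=\max\{-v_t,0\}$, and take
$$g=\sum_t(v_t^-/n_t)\,\mathbf 1\{\text{exceeds in period }t\text{ only}\}.$$
Then $0\le g\le1$ and $V_g\le CH(v)$, so

$$\Big|\sum_t(\rho_t^--p_t)v_t^-\Big|\le C\big(\sqrt{TLH(v)}+TL\big). \tag{10}$$

Let $\mathcal J$ be the set of irregular periods whose deviation has a given sign. Apply (10) with $v_t=-n_t$ on $\mathcal J$ and $v_t=0$ elsewhere. This gives
$$|\mathcal J|m^{7/8}\le C\big(\sqrt{TLm|\mathcal J|}+TL\big).$$
Hence $|\mathcal J|\le CTLm^{-3/4}$, proving (b). The same application gives $\sum_{t\in\mathcal J}K_t\le CTLm^{1/4}$. Before resetting, $|W_t(v)|\le K_t$ for $v<0$. It therefore suffices to prove (c) for the original processes.

For this, take
$$g=I_{n+v}-I_n-\sum_t(I_{n+v_te_t}-I_n).$$
Let $J$ count the periods in which $NU_t$ lies between $n_t$ and $n_t+v_t$. Then $g=0$ when $J\le1$, and $|g|\le J+1$ always. For one scenario, $J$ is a sum of independent indicators with mean $\|v\|_1/N\le C$. By (6),
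$$V_g\le CN\,E\Big[\binom J2e^J\Big]\le C\|v\|_1^2/N\le CH(v).$$
The centered sum in (9) equals
$$S(n+v)-\sum_tW_t(v_t)+\sum_t(\rho_t^\pm-p_t)v_t.$$
In the last sum, the terms with $v_t<0$ are controlled by (10). Those with $v_t>0$ contribute at most $C\sqrt{L/m}\,\|v\|_1\le C\sqrt{TLH(v)}$ in absolute value. This proves (c). ∎

### C. The Gain in Each Period

Write $\bar d_t(v)=d_t(n_t+v)$. Maxima over $v$ range over integers corresponding to $Q_t\in[0,D]$.

*Lemma 3:* Fix $\eta>0$ and finitely many $\lambda\in[1/2,2]$. There are $u_0,\delta>0$ such that, given any outcome of $\mathcal F$ satisfying Lemma 2(b), the following hold with probability at least $1-e^{-cT}$.

(a) For each chosen $\lambda$,
$$\sum_t\max_v\{W_t(v)-\lambda\bar d_t(v)\}\le(\lambda^{-1/3}+\eta)B.$$

(b) There are integers $|\tau_t|\le u_0m^{2/3}$ with $|\sum_t\tau_t|\le\delta Tm^{2/3}/2$ and
$$\sum_t\min_{|i|\le\delta m^{2/3}}(W_t-\bar d_t)(\tau_t+i)\ge(1-\eta)B.$$

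*Proof:* All probabilities are conditional on $\mathcal F$.

*Tail bounds.* Every half process that was not reset has $\rho\le2$. Let $A_v$ count the marked scenarios in its first $v$ cells, and put $\rho(v)=(\rho\bar n-A_v)/(\bar n-v)$. Given the past, $A_{v+1}-A_v$ has mean $\rho(v)$. It is binomial with success probability $1/(\bar n-v)$ under MC, and Bernoulli under LHS. Thus
$$\frac{\bar n(A_v-\rho v)}{\bar n-v}\quad\text{is a martingale with increments}\quad\frac{\bar n(A_{v+1}-A_v-\rho(v))}{\bar n-v-1}.$$
For $v<\bar n/2$, we have $\rho(v)\le4$. The increments then have conditional moment generating function at most $e^{C\theta^2}$ for $|\theta|\le c$. Applying Doob's inequality, and reversing the order of the cells to handle $v>\bar n/2$, we obtain

$$Pr\Big\{\max_{|v|\le V}|W_t(v)|\ge y\Big\}\le Ce^{-c\min\{y^2/V,\,y\}}. \tag{11}$$

By Lemma 1(c), $\bar d_t(v)\ge c2^im^{1/3}$ on the block $2^{i-1}<|v|/m^{2/3}\le2^i$, for $i\ge1$. On this block, (11) with $y=(x+c2^i)m^{1/3}$ has right side at most $Ce^{-c(x+2^i)}$. Sum over the blocks, and apply (11) directly for $|v|\le m^{2/3}$. This gives

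$$Pr\Big\{\max_v\big(|W_t(v)|-\bar d_t(v)/4\big)>xm^{1/3}\Big\}\le Ce^{-cx}. \tag{12}$$

The same summation shows that $W_t(v)\le\bar d_t(v)/4$ for all $|v|>u_0m^{2/3}$, except with probability $Ce^{-cu_0}$. On that event, the maximum in (a) is attained in $|v|\le u_0m^{2/3}$.

*Limit process.* Consider any sequence of regular periods with $T,m\to\infty$ and $\ell_t^*/m\to\zeta$. By (11), $\rho(v)\to p$ in probability, uniformly for $v=O(m^{2/3})$. The conditional variances of the martingale increments therefore tend to $p$ under MC and to $p(1-p)$ under LHS, that is, to $p\nu$. Their fourth moments are bounded. The martingale functional central limit theorem and Lemma 1(b) give, locally uniformly in $u$,
$$m^{-1/3}(W_t-\lambda\bar d_t)(\lfloor um^{2/3}\rfloor)\Rightarrow\sqrt{p\nu}\,Z(u)-\frac{\lambda pu^2}{2\zeta}.$$
By Brownian scaling, the maximum of the limit has mean $\chi(p\nu^2\zeta/\lambda)^{1/3}$.

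*Part (a).* The tail bounds give localization and uniform integrability. Since the sequence was arbitrary, the $t$th summand in (a) has mean
$$\chi(p\nu^2\ell_t^*/\lambda)^{1/3}+o(m^{1/3}),$$
uniformly over regular periods. The $o(T)$ irregular periods contribute $O(m^{1/3})$ each, by (12). The means therefore sum to $(\lambda^{-1/3}+o(1))B$. After division by $m^{1/3}$, the summands are independent with uniformly exponential tails. Bernstein's inequality proves (a).

*Part (b).* Let $\tau_t$ be the smallest maximizer of $W_t-\bar d_t$ on $|v|\le u_0m^{2/3}$. On $[-u_0,u_0]$, the limit process almost surely has a unique maximizer, and its law is symmetric. By continuous mapping, $E\tau_t=o(m^{2/3})$ uniformly over regular periods.

The summands in (b), divided by $m^{1/3}$, also converge in law and have uniformly exponential tails by (12). The mean of their limit approaches $\chi(p\nu^2\zeta)^{1/3}$ when we take first $u_0$ large and then $\delta$ small. This holds uniformly for $\zeta$ in a compact subset of $(0,\infty)$. We can thus fix $u_0,\delta$ so that the means in (b) sum to at least $(1-\eta/2)B$. Bernstein's inequality, applied to these summands and to the $\tau_t$, proves (b). ∎

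### D. The Optimal Solution

Fix a small $\eta$, and use $\lambda\in\{1/2,\,1,\,1\pm\sqrt\eta\}$ in Lemma 3. We work on the event that Lemmas 2 and 3 hold and $\Delta\le m^{-1/2}$. It has probability at least $1-e^{-cT}$ and does not depend on $k$.

Put $G_0=k-pN-X$, so that $|G_0|\le CT\sqrt{mL}$. Below, $o(B+d)$ denotes a term bounded by $o(1)(B+d(\ell))$, uniformly in $\ell$ and $k$. The right side of (8) is such a term.

*Step 1: Bounds at every point with $K(\ell)\ge k$.* Such a point has $\|\ell\|_1\le2aN$. Otherwise, some $\ell'\le\ell$ has sum $2aN$, and then
$$K(\ell)\le K(\ell')\le p^2N+CT\sqrt{mL}<k.$$

Round $\ell$ coordinatewise toward $n$, obtaining an integer point $n+v\in\Omega$. By Lemma 2(a), $S$ changes by $O(TL)$. By Lemma 1, $d(n+v)\le d(\ell)+CT$ and $H(v)\le C(d(\ell)+T)$. Since $\sqrt{TLH}\le m^{-1/6}H+TLm^{1/6}$, Lemmas 2(c) and 3(a) give

$$S(\ell)\le\lambda d(\ell)+(\lambda^{-1/3}+\eta)B+o(B+d). \tag{13}$$

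If also $|R(\ell)-pN|\le CT\sqrt{mL}$, then $pN\ln(R/(pN))=R-pN+O(TL)$. In that case, (7) and (8) give

$$\begin{aligned}G(\ell)&=R(\ell)-pN+d(\ell)+o(B+d)\\&=G_0+(K(\ell)-k)-S(\ell)+d(\ell)+o(B+d).\end{aligned} \tag{14}$$

*Step 2: A good solution.* Put $\ell^i=n+\tau+i(1,\ldots,1)$ for $|i|\le i_0=\lfloor\delta m^{2/3}\rfloor$. These points lie in $\Omega$ and in the intervals of Lemma 1(b), and $d(\ell^i)=O(B)$. Expanding the logarithm,
$$N\ln\frac{R(\ell^i)}{pN}=-\sum_t\tau_t-Ti+O(T+m^{2/3}).$$
Thus $R-pN\ge cTm^{2/3}$ at $i=-i_0$, and $R-pN\le-cTm^{2/3}$ at $i=i_0$. These margins exceed both $|K-R|$ and $|k-pN|$.

Hence $K(\ell^i)\ge k>K(\ell^{i+1})$ for some $i$. In particular, (2) is feasible, and it has an optimal solution by compactness. Lemma 2(a) gives $K(\ell^i)-k=O(TL)$, so (14) applies to $\ell^i$. With Lemmas 2(c) and 3(b), this shows that every optimal solution $\hat\ell$ satisfies

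$$G(\hat\ell)\le G(\ell^i)\le G_0-(1-\eta)B+o(B). \tag{15}$$

*Step 3: Comparison.* By (7), (8), and (15), $R(\hat\ell)\le pN+CT\sqrt{mL}$. The matching lower bound follows from $K(\hat\ell)\ge k$ and Lemma 2(a). Thus (14) applies to $\hat\ell$. Combining (13)–(15) with $K(\hat\ell)\ge k$ yields
$$(1-\lambda)d(\hat\ell)\le(\lambda^{-1/3}-1+2\eta)B+o(B+d).$$
Taking $\lambda=1/2$ gives $d(\hat\ell)=O(B)$, so all error terms are $o(B)$. Taking $\lambda=1\pm\sqrt\eta$ gives
$$d(\hat\ell)=\big(\tfrac13+O(\sqrt\eta)\big)B.$$

Next, (13) with $\lambda=1$, together with (14) and (15), gives $G(\hat\ell)=G_0-B+O(\eta B)$. Now (8) gives (4), and the first line of (14) gives (3), with errors $O(\sqrt\eta B)$. The constants in these last errors are absolute, so renaming $\eta$ proves both estimates.

### E. The Distribution of $X$

Put $\bar p=R(n)/N\to p$. Under MC, $K(n)$ is binomial with parameters $N$ and $\bar p$, so $\operatorname{Var}X\sim p\epsilon N$.

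Under LHS, $K(n)$ counts the points outside $T$ independent uniform subsets of sizes $n_t$. Such a count is a sum of independent Bernoulli variables [14]. We recall the reason. With $(x)_n$ denoting a falling factorial,
$$E(1+z)^{K(n)}=\sum_i\binom Niz^i\prod_t\frac{(N-i)_{n_t}}{(N)_{n_t}}.$$
Starting from $(1+z)^N$, each factor acts on the reversed polynomial as a multiple of $y^{n_t}(d/dy)^{n_t}$. This preserves real roots by Rolle's theorem. A probability generating polynomial with only real roots factors into Bernoulli generating functions.

Two given scenarios are both covered with probability
$$\bar p^2\prod_t\Big(1-\frac{n_t}{(N-1)(N-n_t)}\Big)=\bar p^2\Big(1-\frac{a+o(1)}N\Big).$$
Therefore $\operatorname{Var}X\sim N(p-p^2-p^2a)=s^2N$. This completes the proof. ∎

## APPENDIX B: PROOF OF PROPOSITION 2

### A. Part (i)

By (3) with $k=\lceil pN\rceil$,
$$Pr\{X\le-(\tfrac43+\eta)B\}-e^{-cT}\le P_N\le Pr\{X\le1-(\tfrac43-\eta)B\}+e^{-cT}.$$
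We use Cramér's theorem in the form of [15]. If $X$ is a sum of independent centered variables bounded by one, with variance $\sigma^2\to\infty$, and $0\le y=o(\sigma)$, then
$$Pr\{X\le-y\sigma\}=\Phi(-y)\exp O\big((1+y)^3/\sigma\big).$$

Here $4B/(3\sigma)\sim x=\kappa(T_e^4/N)^{1/6}$ and $x^2=O(Tm^{-1/3})=o(T)$. Thus the theorem applies, and the terms $e^{-cT}$ are negligible relative to the two probabilities. Also,
$$\ln\Phi\big(-(1+O(\eta))x\big)=(1+O(\eta))\ln\Phi(-x)$$
uniformly for $x\ge0$. Letting $\eta\to0$ proves (i).

### B. Part (ii)

*Case 1: $N\le T/(32a)$.* Choose a constant $\bar Q>0$ with $1-F_t(\bar Q)\le(1-b_t/\gamma_t)/4$ for all $t$. Consider two events in period $t$:

- The empirical distribution function at $\bar Q$ exceeds $b_t/\gamma_t$.
- We have $\min_jU_t^j\ge1/(4N)$.

By Markov's inequality, each fails with probability at most $1/4$. The periods are independent. Hence both events hold in at least $T/4$ periods, except with probability $e^{-T/8}$.

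In such a period, the sampled cost increases strictly beyond $\bar Q$. Every optimal solution therefore has $\hat Q_t\le\max\{\bar Q,\beta\max_jw_t^j\}$, so $\hat\ell_t/N\ge\min\{c,1/(4N)\}$. For large $T$, these terms sum to at least $2a$. Thus $r(\hat Q)\le e^{-2a}<p$.

*Case 2: $T/(32a)<N\le C_0T$.* The $\ell_t^*$ now lie between two positive constants. Fix a constant $0<g_0\le\min\{1/4,\min_t\ell_t^*\}$ and a small $\delta>0$. Put $\ell^0=(1-\delta)\ell^*$. Bernoulli's inequality gives $R(\ell^0)\ge p^{1-\delta}N$.

Under MC, the coverage indicators are independent. Under LHS, they are increasing functions of disjoint sets of the negatively associated variables $U_t^j$, so they are negatively associated [16]. Hoeffding's bound holds in both cases [17]. Thus $K(\ell^0)\ge\lceil pN\rceil$, except with probability $e^{-cT}$.

Independently over $t$, the interval $[\ell_t^0,\ell_t^0+g_0)$ contains no $NU_t^j$ with probability at least $3/4$. At least $T/2$ of these intervals are empty, except with probability $e^{-T/8}$. Raising the corresponding coordinates by $g_0$ leaves $K$ unchanged. By Lemma 1(b) and (8), the resulting point satisfies
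$$G\le(C\delta-cg_0+C\Delta)T,$$
where these constants do not depend on $\delta$.

On the other hand, (7) and (8) show that every point feasible for (1) satisfies $G\ge-C\Delta^2T$, provided $\Delta$ is small. Choose $\delta$ and a constant $\Delta_0$ small enough that the first bound is strictly below the second whenever $\Delta\le\Delta_0$. This last event fails with probability at most $e^{-cT}$. Outside the exceptional events, no optimal solution of (2) is feasible for (1). ∎
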